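# Lifting Optimal Policies from Reduced Markov Decision Processes Without the Optimality Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

A large Markov decision process (MDP) can be solved by merging stochastically bisimilar states and solving the reduced model. Givan, Dean, and Greig justified this method by proving that every optimal policy of the reduced model lifts to an optimal policy of the original. Their proof, like the shorter fixed-point proof in use today, rests on Bellman's optimality theory. We give a proof that uses only the linear equations defining the value of a single policy. Given any policy, let each block of states copy the action taken at its most valuable state. Subtracting two equations at one state shows that this loses nothing, and the theorem follows. The argument needs no optimality equation, maximization over actions, induction, or limit, and it quotes no other result. We also give a short proof that block splitting finds the minimal model, and we extend the lifting theorem to some partitions that are not bisimulations.

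## 1 Introduction

A stochastic planning problem often has far more states than a planner needs to tell apart. State aggregation groups the states into blocks and treats each block as one state of a smaller model. A policy for the small model is then *lifted* to the large one by having each state use the action chosen for its block.

[Givan *et al.*, 2003], continuing [Dean and Givan, 1997], show that this loses nothing when the blocks come from a *stochastic bisimulation*. This notion descends from probabilistic bisimulation [Larsen and Skou, 1991] and lumpability [Kemeny and Snell, 1960]. Their central result, Theorem 7 of that paper, says that each state is bisimilar to its block and that optimal policies of the reduced model lift to optimal policies.

The difficulty is that the original model has more policies than the reduced one. It is easy to see that the best reduced policy is the best among *lifted* policies. It must also be shown to beat policies that act differently at different states of a block. The standard proofs leave this step to Bellman's optimality theorem, which replaces a comparison among all policies by a nonlinear equation. They then match the solutions of that equation in the two models, by induction on the horizon [Givan *et al.*, 2003][Ravindran and Barto, 2001] or by a fixed-point argument [Hutter, 2014][Jiang, 2018][Zhang, 2026].

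We deal with the extra policies directly. Given a policy $\sigma$, find in each block a state where $\sigma$ does best, and let the whole block use the action that $\sigma$ takes there. The new policy is a lifted one, so its value is constant on blocks. The advantage of $\sigma$ over it is therefore greatest at one of the chosen states. There the two policies act alike, so the greatest advantage $m$ satisfies $m\le\gamma m$, where $\gamma<1$ is the discount rate. Hence $m\le 0$.

This paper makes three contributions. First, it proves the lifting theorem in full by the argument just given. The copying rule adapts *policy switching* [Chang *et al.*, 2004], which picks the best of several policies at one state, to pick the best of several states under one policy. Second, it derives the accompanying results on minimization (Theorems 4, 8, and 9 of [Givan *et al.*, 2003]) from one classical invariant, so that the correctness of the whole method is proved here. Third, it shows that the copying argument applies where the identity behind the fixed-point proof is false. We do not revisit the hardness result of [Givan *et al.*, 2003] or its analysis of particular factored algorithms.

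Section 2 gives the definitions. Section 3 presents the lifting theorem, and Section 4 treats minimization. Section 5 compares our proof with earlier ones, Section 6 gives extensions and related work, and Section 7 concludes. Proofs of all numbered results are in the appendix.

## 2 Background Material

### 2.1 Markov Decision Processes

An MDP $M=\langle Q,A,T,R\rangle$ has finite non-empty sets $Q$ of states and $A$ of actions, a probability distribution $T(i,\alpha,\cdot)$ on $Q$ for each state $i$ and action $\alpha$, and a reward function $R:Q\to\mathbb R$. We fix a discount rate $0<\gamma<1$. A *policy* is a map $\pi:Q\to A$. As in [Givan *et al.*, 2003], its *value function* $v_\pi$ is the unique solution¹ of the linear system

$$v_\pi(i)=R(i)+\gamma\sum_{j\in Q}T(i,\pi(i),j)\,v_\pi(j),\qquad i\in Q. \tag{1}$$

Inequalities between functions are pointwise. A policy $\pi$ is *optimal* if $v_\sigma\le v_\pi$ for every policy $\sigma$.

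¹ The system is square and non-singular, since a solution $d$ of the homogeneous system has $\max|d|\le\gamma\max|d|$.

### 2.2 Partitions and Lifted Policies

We identify a partition $P$ of $Q$ into non-empty *blocks* with the corresponding equivalence relation, and write $i/P$ for the block containing $i$. For $C\subseteq Q$, put $T(i,\alpha,C)=\sum_{j\in C}T(i,\alpha,j)$. The *lift* of a map $\tau$ from blocks to actions is the policy $\tau^\uparrow(i)=\tau(i/P)$.

### 2.3 Stochastic Bisimulation

We use the definition of [Givan *et al.*, 2003]. Let $M'=\langle Q',A,T',R'\rangle$ be either $M$ itself or an MDP on a disjoint set of states. Let $E\subseteq Q\times Q'$ be a relation that projects onto both $Q$ and $Q'$, and let $E^*$ be the equivalence relation it generates on $Q\cup Q'$. For a state $i$ of either model, $i/E$ denotes the set of states of that model in the $E^*$-class of $i$. The relation $E$ is a *stochastic bisimulation* if each pair $(i,j)\in E$ satisfies two conditions:

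1. $R$ on $i/E$ and $R'$ on $j/E$ take one and the same value.
2. $T(i,\alpha,i'/E)=T'(j,\alpha,j'/E)$ for all $\alpha\in A$ and all $(i',j')\in E$.

States related by some stochastic bisimulation are *stochastically bisimilar*.

When $E$ is an equivalence relation on $Q$, the conditions say exactly that $R(i)$ and $T(i,\alpha,C)$ depend on $i$ only through $i/E$, for each action $\alpha$ and block $C$. We call such a partition *stable*. Its *quotient model* $M/E$ has the blocks as states, the same actions, and rewards and transitions

$$\bar R(i/E)=R(i),\qquad \bar T(i/E,\alpha,C)=T(i,\alpha,C). \tag{2}$$

We write $\bar v_\tau$ for the value function of a policy $\tau$ of $M/E$.

## 3 Optimal Policies under State Space Aggregation

We need one lemma for each direction between the two models. The first is standard, and amounts to grouping the sum in (1) by blocks.

**Lemma 1.1:** If $E$ is stable and $\tau$ is a policy of $M/E$, then $v_{\tau^\uparrow}(i)=\bar v_\tau(i/E)$ for every state $i$.

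For the other direction, fix a partition and a policy $\sigma$ of $M$. In each block $B$ choose a *leader* $\ell_B$, meaning a state that maximizes $v_\sigma$ over $B$. Ties are broken arbitrarily. The *imitation* of $\sigma$ is the map

$$\tau(B)=\sigma(\ell_B).$$

**Lemma 1.2:** Let $\tau$ be the imitation of $\sigma$. If $v_{\tau^\uparrow}$ is constant on each block, then $v_\sigma\le v_{\tau^\uparrow}$.

For a stable partition, Lemma 1.1 supplies the hypothesis of Lemma 1.2. Every policy of $M$ is thus dominated by a lifted policy, and lifted policies are ranked exactly as they are in the quotient. This gives Theorem 7 of [Givan *et al.*, 2003].

**Theorem 1:** Let the equivalence relation $E$ be a stochastic bisimulation on an MDP $M$. Then every state $i$ of $M$ is stochastically bisimilar to the state $i/E$ of $M/E$, and the lift of every optimal policy of $M/E$ is optimal in $M$.

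By Lemma 1.1, the states $i$ and $i/E$ then have the same optimal value. In our treatment the equality of optimal values is a consequence of the theorem, whereas the standard proofs must establish it first.

## 4 Model Minimization

Theorem 1 is most useful for the coarsest stable partition, which is found by splitting blocks. For a block $B$ of a partition $P$ and a set $C\subseteq Q$, the partition $\mathrm{SPLIT}(B,C,P)$ leaves the other blocks alone and divides $B$ as follows. Two states $i,j\in B$ stay together exactly when $R(i)=R(j)$ and $T(i,\alpha,C)=T(j,\alpha,C)$ for all $\alpha$. Thus $P$ is stable exactly when $\mathrm{SPLIT}(B,C,P)=P$ for all blocks $B,C$ of $P$.

[Givan *et al.*, 2003] give two algorithms, both starting from $\{Q\}$. *Model minimization* splits a current block against a current block for as long as this can change the partition. *Partition iteration* works in rounds. Each round splits exhaustively against the blocks present when the round began, and the algorithm stops after a round that changes nothing. In both algorithms, the set $C$ is always a union of current blocks. Nothing below depends on whether the blocks are stored explicitly or in factored form.

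We use the usual invariant of partition refinement [Paige and Tarjan, 1987], which also appears as Corollary 8.2 of [Givan *et al.*, 2003]. Say that $P$ *respects* a relation $E$ if the two states of each pair in $E$ share a block of $P$.

**Lemma 2.1:** Let $E$ be any stochastic bisimulation from $M$ to itself, not necessarily an equivalence relation. If $P$ respects $E$, $B$ is a block of $P$, and $C$ is a union of blocks of $P$, then $\mathrm{SPLIT}(B,C,P)$ respects $E$.

Because the lemma covers arbitrary bisimulations, we need not first prove that unions and transitive closures of bisimulations are bisimulations. The output of the algorithm itself shows that a largest one exists.

**Theorem 2:** For any order of splitting, model minimization and partition iteration terminate and return stochastic bisimilarity on $Q$. In particular, stochastic bisimilarity on $Q$ is an equivalence relation and a stochastic bisimulation.

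*Model reduction* is model minimization with SPLIT replaced by an operation $\mathrm{SPLIT}^*$ whose result always refines that of SPLIT.

**Corollary 2.2:** Model reduction returns a stochastic bisimulation. For each of the three algorithms, every optimal policy of the resulting quotient lifts to an optimal policy of $M$.

## 5 Existing Proofs

The proofs discussed here work with the Bellman backup

$$Lv(i)=R(i)+\gamma\max_{\alpha\in A}\sum_jT(i,\alpha,j)\,v(j),$$

or its action-value form. They draw on both halves of the optimality theorem [Puterman, 1994]:

- *Necessity:* the value of an optimal policy is a fixed point of $L$.
- *Sufficiency:* a fixed point of $L$ dominates the value of every policy.

### 5.1 Induction on the Horizon

[Givan *et al.*, 2003] show by induction that bisimilar states have equal optimal values at every finite horizon. Convergence of value iteration carries this to the infinite horizon. They deduce that action values agree in $M$ and $M/E$, and conclude from the characterization of optimal policies as greedy policies. [Ravindran and Barto, 2001] use the same plan for MDP homomorphisms.

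### 5.2 The Fixed-Point Proof

The simplest earlier proof we know avoids the induction. Versions appear in [Jiang, 2018] and in Section 6 of [Zhang, 2026]. Let $\phi(i)=i/E$, and let $\bar L$ be the backup of the quotient. One checks that

$$L(u\circ\phi)=(\bar Lu)\circ\phi \tag{3}$$

for every function $u$ on blocks. If $\pi$ is optimal in the quotient, necessity makes $\bar v_\pi$ a fixed point of $\bar L$. By (3), $\bar v_\pi\circ\phi$ is a fixed point of $L$, and by sufficiency it dominates the value of every policy of $M$. Lemma 1.1 identifies it with the value of $\pi^\uparrow$. [Hutter, 2014] gives a variant that subtracts the two optimality equations and bounds the largest difference by $\gamma$ times itself.

This proof is short because the optimality theorem does the comparison of policies for it. To make it self-contained, one can prove necessity by constructing an improved policy and comparing it with $\pi$, and sufficiency by a second comparison in $M$. Our proof keeps Lemma 1.1 and replaces the two backup operators, identity (3), and both halves of the optimality theorem by the single comparison in Lemma 1.2. Written out in full, it is about as long as the fixed-point proof is with the optimality theorem merely quoted. Figure 1 summarizes the differences.

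| Ingredient | Induction | Fixed point | This paper |
|---|---|---|---|
| Grouping a sum by blocks | yes | yes | yes |
| Finite horizons and a limit | yes | no | no |
| Maximization over actions | yes | yes | no |
| Optimality theorem, necessity | yes | yes | no |
| Optimality theorem, sufficiency | yes | yes | no |
| Comparison of policy values | inside quoted results | inside quoted results | once, explicitly |

*Figure 1. What each proof of Theorem 1 uses beyond definition (1).*

## 6 Extensions and Related Work

### 6.1 Existence of Optimal Policies

Our lemmas do not assume that an optimal policy exists, and in fact they imply it. Form the disjoint union of one copy of $M$ for each of its finitely many policies, and let $\sigma$ follow $\pi$ in the copy indexed by $\pi$. Put all copies of a state into one block. This partition is stable, and its quotient is $M$. By Lemmas 1.1 and 1.2, the imitation of $\sigma$ is a policy of $M$ that dominates every policy of $M$.

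In this special case, imitation is precisely the policy switching of [Chang *et al.*, 2004]. The version for two policies is older [Eaton and Zadeh, 1962][Blackwell, 1965].

### 6.2 Partitions That Are Not Stable

Stability entered the proof of optimality only through the conclusion of Lemma 1.1. We may therefore assume that conclusion in place of stability, and it need only hold approximately.

**Theorem 3:** Let $P$ be any partition of $Q$, and let $N$ be any MDP with the blocks of $P$ as states, action set $A$, and value functions $w_\tau$. Suppose that $|v_{\tau^\uparrow}(i)-w_\tau(i/P)|\le\varepsilon$ for every policy $\tau$ of $N$ and every $i\in Q$. If $\pi$ is optimal in $N$, then $v_\sigma\le v_{\pi^\uparrow}+2\varepsilon/(1-\gamma)$ for every policy $\sigma$ of $M$.

Even for $\varepsilon=0$ the hypothesis is weaker than stability. Take states $p,q,z,g$, with $z$ and $g$ absorbing, reward $1$ at $g$, and reward $0$ elsewhere. Action $\alpha$ keeps $p$ in place and sends $q$ to $z$. Action $\beta$ sends both $p$ and $q$ to $g$. Merge only $p$ and $q$, and let their block move in $N$ as $p$ does.

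In both models, choosing $\alpha$ on the merged block gives it value $0$, and choosing $\beta$ gives it value $\gamma/(1-\gamma)$. So Theorem 3 applies with $\varepsilon=0$. However, if $v$ is the indicator function of $z$, then $Lv(p)=0$ and $Lv(q)=\gamma$. Identity (3) therefore fails for every choice of reduced model on this partition.

### 6.3 Other Related Work

Evaluating a difference of value functions where it is largest is a standard device in dynamic programming. What we add is the choice of leaders, which forces that largest difference to occur where the two policies agree. We have not found this proof of Theorem 1 in the literature.

[Li *et al.*, 2006] classify abstractions by the values and actions they preserve. [Ferns *et al.*, 2004] bound differences in optimal value by bisimulation metrics, and [Zhang *et al.*, 2026] give a general framework for transferring fixed points along homomorphisms. The hypothesis of Theorem 3 resembles proper value equivalence [Grimm *et al.*, 2021], imposed here only on lifted policies. [Zhao *et al.*, 2025] also map policies of the large model to policies of a small one, but they average over states with fixed weights, under a span condition on the transition vectors. Our leaders depend on the policy being imitated.

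## 7 Conclusion

Aggregating bisimilar states preserves optimality because a block can always imitate its most successful member. Proving this takes one substitution into the equations that define a policy's value, and one subtraction of those equations. Together with the splitting invariant, it establishes the correctness of model minimization directly from the definitions.

## 8 References

[Blackwell, 1965] Blackwell, D. 1965. Discounted dynamic programming. *Annals of Mathematical Statistics* 36:226–235.

[Chang *et al.*, 2004] Chang, H. S.; Givan, R.; and Chong, E. K. P. 2004. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems* 14(3):309–341.

[Dean and Givan, 1997] Dean, T. and Givan, R. 1997. Model minimization in Markov decision processes. In *Proceedings of AAAI-97*, 106–111.

[Eaton and Zadeh, 1962] Eaton, J. H. and Zadeh, L. A. 1962. Optimal pursuit strategies in discrete-state probabilistic systems. *Journal of Basic Engineering* 84:23–29.

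[Ferns *et al.*, 2004] Ferns, N.; Panangaden, P.; and Precup, D. 2004. Metrics for finite Markov decision processes. In *Proceedings of UAI-04*, 162–169.

[Givan *et al.*, 2003] Givan, R.; Dean, T.; and Greig, M. 2003. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence* 147:163–223.

[Grimm *et al.*, 2021] Grimm, C.; Barreto, A.; Farquhar, G.; Silver, D.; and Singh, S. 2021. Proper value equivalence. In *Advances in Neural Information Processing Systems 34*.

[Hutter, 2014] Hutter, M. 2014. Extreme state aggregation beyond MDPs. arXiv:1407.3341.

[Jiang, 2018] Jiang, N. 2018. Notes on state abstractions. Lecture notes, University of Illinois at Urbana-Champaign.

[Kemeny and Snell, 1960] Kemeny, J. G. and Snell, J. L. 1960. *Finite Markov Chains*. Van Nostrand.

[Larsen and Skou, 1991] Larsen, K. G. and Skou, A. 1991. Bisimulation through probabilistic testing. *Information and Computation* 94(1):1–28.

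[Li *et al.*, 2006] Li, L.; Walsh, T. J.; and Littman, M. L. 2006. Towards a unified theory of state abstraction for MDPs. In *Ninth International Symposium on Artificial Intelligence and Mathematics*.

[Paige and Tarjan, 1987] Paige, R. and Tarjan, R. E. 1987. Three partition refinement algorithms. *SIAM Journal on Computing* 16(6):973–989.

[Puterman, 1994] Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

[Ravindran and Barto, 2001] Ravindran, B. and Barto, A. G. 2001. Symmetries and model minimization in Markov decision processes. Technical Report 01-43, University of Massachusetts Amherst.

[Zhang, 2026] Zhang, Z. 2026. A contractive feedback semantics for reinforcement learning. arXiv:2605.24759.

[Zhang *et al.*, 2026] Zhang, Y.; Luo, Z.; and Baltieri, M. 2026. Compositional behavioral semantics for state abstraction in reinforcement learning. arXiv:2606.25357.

[Zhao *et al.*, 2025] Zhao, S.; Li, Y.; Feng, Y.; Hou, Z.; and Feng, Y. 2025. Homomorphic mappings for value-preserving state aggregation in Markov decision processes. arXiv:2510.09965.

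## Appendix

**Lemma 1.1:** If $E$ is stable and $\tau$ is a policy of $M/E$, then $v_{\tau^\uparrow}(i)=\bar v_\tau(i/E)$ for every state $i$.

**Proof:** Put $\alpha=\tau(i/E)$. Equation (1) for the quotient, together with (2), gives

$$\bar v_\tau(i/E)=R(i)+\gamma\sum_{\text{blocks }C}T(i,\alpha,C)\,\bar v_\tau(C)=R(i)+\gamma\sum_{j\in Q}T(i,\alpha,j)\,\bar v_\tau(j/E).$$

So $i\mapsto\bar v_\tau(i/E)$ solves the system that defines $v_{\tau^\uparrow}$. ■

**Lemma 1.2:** Let $\tau$ be the imitation of $\sigma$. If $v_{\tau^\uparrow}$ is constant on each block, then $v_\sigma\le v_{\tau^\uparrow}$.

**Proof:** Let $d=v_\sigma-v_{\tau^\uparrow}$. On each block the second term is constant, so $d$ is largest at the leader. Hence $d$ attains its maximum over $Q$ at some leader $\ell$. Both policies take the action $\sigma(\ell)$ at $\ell$, so subtracting their equations (1) there gives

$$d(\ell)=\gamma\sum_jT(\ell,\sigma(\ell),j)\,d(j)\le\gamma\,d(\ell).$$

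Since $\gamma<1$, we get $\max d=d(\ell)\le0$. ■

**Theorem 1:** Let the equivalence relation $E$ be a stochastic bisimulation on an MDP $M$. Then every state $i$ of $M$ is stochastically bisimilar to the state $i/E$ of $M/E$, and the lift of every optimal policy of $M/E$ is optimal in $M$.

**Proof:** The relation $Z=\{(i,i/E):i\in Q\}$ projects onto both state spaces. Each class of $Z^*$ consists of the members of one block together with the corresponding quotient state. The two bisimulation conditions for $Z$ are therefore the two equations (2), which proves the first claim.

Now let $\pi$ be optimal in $M/E$, let $\sigma$ be any policy of $M$, and let $\tau$ be the imitation of $\sigma$. By Lemma 1.1, $v_{\tau^\uparrow}$ is constant on blocks, so Lemma 1.2 applies. For every state $i$,

$$v_\sigma(i)\le v_{\tau^\uparrow}(i)=\bar v_\tau(i/E)\le\bar v_\pi(i/E)=v_{\pi^\uparrow}(i).\qquad ■$$

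**Lemma 2.1:** Let $E$ be any stochastic bisimulation from $M$ to itself, not necessarily an equivalence relation. If $P$ respects $E$, $B$ is a block of $P$, and $C$ is a union of blocks of $P$, then $\mathrm{SPLIT}(B,C,P)$ respects $E$.

**Proof:** The partition $P$ also respects $E^*$, so $C$ is a disjoint union of classes of $E^*$. Since $E$ projects onto $Q$, each such class $K$ contains the states of some pair $(i',j')\in E$, and then $i'/E=j'/E=K$. For $(i,j)\in E$, the bisimulation conditions thus give $R(i)=R(j)$ and $T(i,\alpha,K)=T(j,\alpha,K)$ for all $\alpha$. Summing over the classes in $C$ gives $T(i,\alpha,C)=T(j,\alpha,C)$, so the split does not separate $i$ from $j$.² ■

² If a bisimulation from $M$ to itself is instead read as relating two disjoint copies of $M$, sum over the classes of $E^*$ that make up the two copies of $C$. The conclusion is the same.

**Theorem 2:** For any order of splitting, model minimization and partition iteration terminate and return stochastic bisimilarity on $Q$. In particular, stochastic bisimilarity on $Q$ is an equivalence relation and a stochastic bisimulation.

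**Proof:** Each change increases the number of blocks, so both algorithms stop. Their stopping rules make the final partition $P$ stable. Thus $P$ is a stochastic bisimulation, and states sharing a block are bisimilar. Conversely, $\{Q\}$ respects every stochastic bisimulation from $M$ to itself, and by Lemma 2.1 so does each later partition. Hence bisimilar states share a block of $P$. ■

**Corollary 2.2:** Model reduction returns a stochastic bisimulation. For each of the three algorithms, every optimal policy of the resulting quotient lifts to an optimal policy of $M$.

**Proof:** Model reduction stops because each change adds a block. At that point $P=\mathrm{SPLIT}^*(B,C,P)$ for all blocks $B,C$. This partition refines $\mathrm{SPLIT}(B,C,P)$, which refines $P$, so all three are equal and $P$ is stable. All three algorithms thus return stable partitions, and Theorem 1 applies. ■

**Theorem 3:** Let $P$ be any partition of $Q$, and let $N$ be any MDP with the blocks of $P$ as states, action set $A$, and value functions $w_\tau$. Suppose that $|v_{\tau^\uparrow}(i)-w_\tau(i/P)|\le\varepsilon$ for every policy $\tau$ of $N$ and every $i\in Q$. If $\pi$ is optimal in $N$, then $v_\sigma\le v_{\pi^\uparrow}+2\varepsilon/(1-\gamma)$ for every policy $\sigma$ of $M$.

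**Proof:** Let $\tau$ be the imitation of $\sigma$, and put $d=v_\sigma-v_{\tau^\uparrow}$ and $m=\max d$. Subtracting the equations (1) at any leader $\ell$ gives $d(\ell)\le\gamma m$. So for a state $i$ in a block $B$,

$$v_\sigma(i)\le v_\sigma(\ell_B)\le v_{\tau^\uparrow}(\ell_B)+\gamma m\le w_\tau(B)+\varepsilon+\gamma m. \tag{4}$$

Using $w_\tau(B)\le v_{\tau^\uparrow}(i)+\varepsilon$ in (4) gives $d(i)\le2\varepsilon+\gamma m$ for all $i$, and hence $m\le2\varepsilon/(1-\gamma)$. Using instead $w_\tau(B)\le w_\pi(B)\le v_{\pi^\uparrow}(i)+\varepsilon$ gives

$$v_\sigma(i)-v_{\pi^\uparrow}(i)\le2\varepsilon+\gamma m\le\frac{2\varepsilon}{1-\gamma}.\qquad ■$$
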